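# Entropy and the spectral gap of diffusion-regularized Koopman generators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the advection-diffusion operator obtained by adding a diffusion of strength $\varepsilon$ to the Koopman generator of a smooth volume-preserving flow on a closed manifold. No hyperbolicity, mixing, or ergodicity is assumed. We prove that after a Gaussian random time change, with probability tending to one as $\varepsilon\to0$, the spectral gap is at most half the Kolmogorov–Sinai entropy, up to an arbitrarily small error. Half the entropy is exactly the limiting gap of certain hyperbolic geodesic flows. In particular, for a typical time change of any zero-entropy flow, nontrivial eigenvalues approach the imaginary axis, however strongly the flow mixes. We also prove that after a random time change as small as any fixed power of $\varepsilon$, the gap determines the dissipation time up to a factor $|\log\varepsilon|$. The proofs express the heat trace through the loop measure of the diffusion and differentiate it with respect to the time change.

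## 1. Introduction

### 1.1. Background and motivation

The generator $v$ of the Koopman group of a flow is seldom suited to direct eigendecomposition, because its eigenvalues may be dense and its spectrum may be continuous. Giannakis [1] proposed computing the eigenvalues of the elliptic operator
$$L_\varepsilon=v-\varepsilon\Delta$$
and keeping those nearest to the imaginary axis, whose eigenfunctions are the smoothest. For flows with continuous spectrum, he combined this regularization with a time change. Section 4.4 of [1] asks how the eigenvalues behave as $\varepsilon\to0$ when Koopman eigenfunctions are rough or absent. It raises the possibility that all nonzero eigenvalues stay away from the axis. Later convergence theorems use other regularizations [2, 3] and leave this question open.

The quantity at stake is the spectral gap $\Gamma$, the distance from the nonzero eigenvalues to the imaginary axis. In fluid mechanics, it is the asymptotic decay rate of a passive scalar. A gap that persists as $\varepsilon\to0$ is associated with strange eigenmodes [4], and its boundedness with the Batchelor scale [5]. Uniform upper bounds on the decay rate are known for certain white-in-time flows [6].

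For a general steady flow, Franke et al. [7] showed that $\Gamma=O(\varepsilon)$ exactly when $v$ has a nonconstant $H^1$ eigenfunction. Beyond that case, the general theory concerns the norm of $e^{tL_\varepsilon}$ [8, 9, 10]. Norm estimates bound $\Gamma$ from below. They do not produce eigenvalues, since $L_\varepsilon$ is not normal. For instance, a hyperbolic toral automorphism followed by diffusion has no nonzero spectrum on mean-zero functions, although its entropy is finite [11]. There are also doubly stochastic matrices whose nontrivial eigenvalues all vanish and whose mixing time is at least a power of their size [12].

More is known for Anosov flows. There, the eigenvalues of $L_\varepsilon$ converge to the Pollicott–Ruelle resonances [13]. Jin, Zworski, and Naud [14] used periodic orbits to produce resonances in a strip whose width is a dimension-dependent multiple of a topological pressure. The conjectured optimal width is half that pressure [15, 16], which is at most half the entropy when the flow preserves volume. We know of no published upper bound for $\Gamma$ in terms of entropy without uniform hyperbolicity, even when the entropy is zero.

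### 1.2. Contributions of this work

We show that a typical time change brings the gap of an arbitrary smooth volume-preserving flow under dynamical control, in two ways.

1. The gap is bounded by the Kolmogorov–Sinai entropy $h$ of the invariant volume (Theorem 3):
$$\Gamma\le \tfrac12h+o(1).$$
Thus the possibility raised in [1] typically requires positive entropy. The flow may have fixed points and zero Lyapunov exponents, and it need not have periodic orbits.

2. The gap determines the dissipation time up to a logarithm (Theorem 4):
$$1\le\Gamma\,t_{\rm dis}\le C|\log\varepsilon|.$$
Every lower bound on the dissipation time therefore yields an eigenvalue near the axis. This applies, for instance, when $v$ has an eigenfunction of any positive Sobolev regularity.

Several ideas are borrowed. Bounding a gap through the second moment of a trace goes back to Naud (see [14]). Gaussian roof functions were used to study traces of partially expanding maps by Gossart [17]. Subharmonicity in a parameter was used to produce resonances in [18], and small random potentials to control nonnormal spectra in [19]. The behavior of loop measures under time change is classical [20], and our covering argument is Ruelle's [21].

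Two steps are new. First, we differentiate the trace with respect to the time change, which turns a spectral gap into pointwise information on the heat kernel. This shows that the loops of the diffusion are distributed according to volume, so that they can replace periodic orbits. Second, we isolate their contributions in a single Wiener chaos, where positivity prevents cancellation.

Section 2 fixes notation and Section 3 states the results. Section 4 establishes the heat kernel estimates and proves Theorem 4. Section 5 proves Theorem 3, and Section 6 discusses open problems. Two appendices contain auxiliary proofs.

## 2. Notation and basic results on diffusions

### 2.1. Time-changed generators

Let $M$ be a closed, connected, smooth $m$-dimensional manifold, with Riemannian metric $g$, distance $d$, and a probability measure $\mu$ of smooth positive density. Let $v$ be a smooth vector field with $\operatorname{div}_\mu v=0$. Denote its flow by $\Phi_t$ and the entropy of $(\Phi_1,\mu)$ by $h$. Put $\Delta=-\operatorname{div}_\mu\operatorname{grad}_g$ and $\|f\|_{H^r}=\|(1+\Delta)^{r/2}f\|_{L^2(\mu)}$.

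For a positive function $\rho\in C^1(M)$, set
$$\bar\rho=\int\rho\,d\mu,\qquad \mu_\rho=\rho\mu/\bar\rho,\qquad L_{\varepsilon,\rho}=\rho^{-1}(v-\varepsilon\Delta).$$
The field $v/\rho$ preserves $\mu_\rho$, and by Abramov's formula its entropy is $h(\rho)=h/\bar\rho$. The operator $\rho^{-1}\Delta$ is the weighted Laplacian of the metric $\rho g$ and the measure $\mu_\rho$. Thus $L_{\varepsilon,\rho}$ is again a regularized Koopman generator. (The conformal factor used in [1] is $\rho^{2/m}$. Ours changes only the mass matrix of the Galerkin problem.)

We realize $L_{\varepsilon,\rho}$ on $L^2(\mu_\rho)$ with domain $H^2$. Write $P_t$ for its semigroup and $L^2_0$ for the mean-zero subspace. The spectral gap and the dissipation time are
$$\Gamma(\varepsilon,\rho)=\inf\{-\operatorname{Re}\gamma:\gamma\in\operatorname{spec}L_{\varepsilon,\rho}\setminus\{0\}\},\qquad t_{\rm dis}=\inf\{t:\|P_t\|_{L^2_0}\le e^{-1}\}.$$
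Clearly $\Gamma\,t_{\rm dis}\ge1$. If $f\in H^2\cap L^2_0$ has norm one, $\omega\in\mathbb R$, and $\nu=\|(L_{\varepsilon,\rho}-i\omega)f\|$, then
$$\|P_tf-e^{i\omega t}f\|\le t\nu,\qquad\text{and hence}\qquad t_{\rm dis}\ge1/(2\nu).\tag{1}$$

Fix $C_0>1$ and let
$$\mathcal K=\{\rho\in C^1(M):C_0^{-1}\le\rho\le C_0,\ |\operatorname{grad}\rho|\le C_0\}.$$
Let $\mathcal K'$ be the same set with $2C_0$ in place of $C_0$. Throughout, $\varepsilon$ is sufficiently small, and the constants $c,C$ do not depend on $\varepsilon$ or $\rho$. A quantity is *negligible* if it is $O(\varepsilon^k)$ for every $k$.

A *partition of unity at scale $\eta$* consists of $O(\eta^{-m})$ smooth nonnegative functions $\phi_j$ with sum one, whose supports have diameter at most $\eta$. We require that $\int\phi_j\,d\mu\ge c\eta^m$, that $\|\phi_j\|_{C^k}\le C_k\eta^{-k}$, and that each ball of radius $\eta$ meets $O(1)$ supports. In particular, $\sum_j\|\phi_j\|_{H^r}^2\le C\eta^{-2r}$.

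### 2.2. Random time changes

Fix an integer $r>m/2+1$. Let $(\lambda_j,u_j)$ be the eigenpairs of $\Delta$, with $u_j$ real and orthonormal, and consider the Matérn field
$$W=\sum_j(1+\lambda_j)^{-r/2}\zeta_ju_j.$$
Here and below, the letter $\zeta$ denotes independent standard Gaussian variables. Almost surely, $W\in C^k$ for $k<r-m/2$. Our random time change is
$$\rho=\rho_*+\vartheta W,$$
where $\rho_*$ is a fixed smooth positive function and the amplitude $\vartheta\in(0,1]$ may depend on $\varepsilon$.

The Cameron–Martin space of $W$ is $H^r$. If finitely many real functions $e_j$ satisfy $\sum\|e_j\|_{H^r}^2\le\vartheta^2$, then the covariance of $\sum\zeta_je_j$ is dominated by that of $\vartheta W$. We may then write
$$\rho=\rho_0+\sum_j\zeta_je_j,\qquad\text{with }\rho_0\text{ independent of }(\zeta_j).\tag{2}$$

### 2.3. Heat kernels and the loop measure

Let $q_t(x,y)$ be the kernel of $P_t$ relative to $\mu_\rho$, extended by zero to $t\le0$. For $t>0$ it is nonnegative and has integral one in each variable. Put
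$$Z_\rho(t)=\int q_t(x,x)\,d\mu_\rho(x),\qquad D_t(x,y)=\int_0^tq_u(x,y)\,q_{t-u}(y,x)\,du.$$

**Lemma 1.** *Let $\rho\in\mathcal K'$. Wherever $t\ge\varepsilon$ or $d(x,y)\ge\varepsilon$, the kernel is $O(\varepsilon^{-m})$ and its first derivatives in $(t,x,y)$ are $O(\varepsilon^{-m-1})$. Moreover, $\Gamma\ge c\varepsilon$, and for $t\ge2\varepsilon$,*
$$|q_t(x,y)-1|\le C\varepsilon^{-m}e^{-c\varepsilon t},\qquad|Z_\rho(t)-1|\le C\varepsilon^{-m}e^{-\Gamma(t-2\varepsilon)}.\tag{3}$$

Let $X$ be the diffusion generated by $L_\varepsilon$, with no time change. Let $\mathbb P^t_{x,y}$ be its bridge measure, with total mass equal to the transition density relative to $\mu$. For a path $\xi$ of duration $t$, write $\ell_\phi(\xi)=\int_0^t\phi(\xi_s)\,ds$, so that $\ell_1$ is the duration. Define two measures on loops by
$$\mathbb M=\int_0^\infty\!\!\int_M\mathbb P^t_{x,x}\,d\mu(x)\,dt,\qquad d\mathbb L=d\mathbb M/\ell_1.$$

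We extend loops periodically. Both measures are invariant under the shifts $\xi\mapsto\xi_{s+\cdot}$, because their finite-dimensional densities are cyclic products. Hence, for shift-invariant $F$ and any $s$,
$$\int F\,\phi(\xi_s)\,d\mathbb M=\int F\,\ell_\phi\,d\mathbb L.\tag{4}$$
The measure $\mathbb L$ does not depend on $\rho$, but it encodes all time changes.

**Lemma 2.** *Let $\rho\in\mathcal K'$. Let $\phi,\psi,f$ be bounded Borel functions, with $f$ compactly supported in $(0,\infty)$. Then*
$$\int f(\ell_\rho)\,d\mathbb L=\int f(t)Z_\rho(t)\,\frac{dt}t,\tag{5}$$
$$\int f(\ell_\rho)\,\ell_\phi\,d\mathbb L=\frac1{\bar\rho}\int f(t)\int\phi(x)q_t(x,x)\,d\mu\,dt,\tag{6}$$
$$\int f(\ell_\rho)\,\ell_\phi\ell_\psi\,d\mathbb L=\frac1{\bar\rho^2}\int f(t)\iint\phi(x)\psi(y)D_t(x,y)\,d\mu\,d\mu\,dt.\tag{7}$$

Both lemmas are proved in Appendix A.

## 3. The spectral gap under a random time change

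**Theorem 3 (Entropy bound).** *Let $\varepsilon^{1/8}\le\vartheta\le1$. For every $\delta>0$ there is $c>0$ such that, for all small $\varepsilon$,*
$$\mathbb P\Big(\rho\in\mathcal K\ \text{ and }\ \Gamma(\varepsilon,\rho)>\tfrac12h(\rho)+\delta\Big)\le\varepsilon^c.$$

**Theorem 4 (Gap and dissipation time).** *Fix $B>0$ and let $\varepsilon^B\le\vartheta\le1$. There is $C$ such that, for all small $\varepsilon$, outside an event of probability at most $\varepsilon$,*
$$\rho\in\mathcal K\quad\Longrightarrow\quad1\le\Gamma(\varepsilon,\rho)\,t_{\rm dis}\le C|\log\varepsilon|.$$

Theorem 3 has almost sure and generic forms, in which the time change is held fixed as $\varepsilon\to0$.

**Corollary 5.** *(i) Let $\vartheta$ be constant. Almost surely on the event $\{\rho>0\}$, there is a set $E\subset(0,1)$ with $\int_Ed\varepsilon/\varepsilon<\infty$ such that*
$$\limsup_{\varepsilon\to0,\ \varepsilon\notin E}\Gamma(\varepsilon,\rho)\le\tfrac12h(\rho).$$

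*(ii) For a residual set of positive $\rho\in C^\infty(M)$, we have $\liminf_{\varepsilon\to0}\Gamma(\varepsilon,\rho)\le\frac12h(\rho)$.*

*Proof.* (i) Let $E_k$ be the set of $\varepsilon\in(0,1)$ with $\Gamma>h(\rho)/2+1/k$. Apply Theorem 3 for all integers $C_0\ge2$. By Fubini's theorem, almost surely every $E_k$ has finite logarithmic measure. Take $E=\bigcup_k\big(E_k\cap(0,\varepsilon_k)\big)$, with $\varepsilon_k$ so small that the $k$-th set has logarithmic measure at most $2^{-k}$.

(ii) Let $\mathcal U_k$ consist of those $\rho$ with $\Gamma(\varepsilon,\rho)<h(\rho)/2+1/k$ for some $\varepsilon<1/k$. This condition is $C^0$-open, because isolated eigenvalues persist. Theorem 3 with $\vartheta=\varepsilon^{1/8}$ and $r$ large gives functions that satisfy it and are arbitrarily close to $\rho_*$ in any prescribed $C^j$ norm. Mollifying them shows that $\mathcal U_k$ is dense. Now intersect over $k$. ∎

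The gap therefore closes, in the sense of Corollary 5, for typical time changes of every zero-entropy flow. This includes the mixing flow on the 3-torus and the flow with a fixed point studied in [1].

Theorem 4 gives a rate for flows with rough eigenfunctions.

**Corollary 6.** *Suppose that $v$ has a nonconstant eigenfunction $z\in H^s$, $0<s<1$, and let $\rho=1+\varepsilon W$. Then $\Gamma(\varepsilon,\rho)\le C\varepsilon^{s/2}|\log\varepsilon|$ with probability at least $1-2\varepsilon$.*

*Proof.* Let $vz=i\omega z$, $J=(1+\varepsilon\Delta)^{-1}$, and $f=Jz$. Then $\varepsilon\|f\|_{H^2}\le C\varepsilon^{s/2}$. We also have $(v-i\omega)f=-\varepsilon J[v,\Delta]f$, and $[v,\Delta]$ has order two. Outside a negligible event, $\|W\|_{C^1}\le\varepsilon^{-1/2}$, and hence $\|(L_{\varepsilon,\rho}-i\omega)f\|\le C\varepsilon^{s/2}$. The projection of $f$ onto $L^2_0$ satisfies the same estimate and has norm bounded below. Apply (1) and Theorem 4. ∎

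**Remark 7 (Extremal flows).** Consider the geodesic flow of a closed surface of curvature $-1$ whose first nonzero Laplace eigenvalue is at least $1/4$. It has $h=1$, and its leading nonzero resonances have real part $-1/2$ [22]. Theorems 1 and 2 of [13] give $\Gamma(\varepsilon,1)\to1/2$. Its dissipation time has order $|\log\varepsilon|$ [5, 23]. Both the constant $1/2$ and the logarithm are thus attained at $\rho=1$. We do not prove a matching lower bound for the random time changes of these flows.

## 4. From the spectral gap to the heat kernel

### 4.1. Stability of the gap

An eigenvalue of a nonnormal operator can move far under a tiny perturbation. We first show that the gap is unlikely to collapse in this way.

**Lemma 8.** *Let $\phi$ be smooth and real with $|\phi|\le1$. Let $A\ge\varepsilon^2$ and $0<\tau\le\min\{\varepsilon^3,\vartheta/\|\phi\|_{H^r}\}$. Call $\rho$ unstable if $\rho\in\mathcal K$, $\Gamma(\varepsilon,\rho)\ge A$, and $\Gamma(\varepsilon,\rho+\theta\phi)<A/3$ for some $\theta\in[-\tau,\tau]$. Then $\rho$ is unstable with probability at most $C\tau/\varepsilon^2$.*

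*Proof.* Fix an unstable $\rho$, put $R=\varepsilon^2$, and allow complex $\theta$ with $|\theta|\le R$. An eigenpair $(\gamma,u)$ of $L_{\varepsilon,\rho+\theta\phi}$ with $\|u\|_{L^2(\mu)}=1$ satisfies
$$\gamma\int(\rho+\theta\phi)|u|^2\,d\mu=-\varepsilon\|\operatorname{grad}u\|^2+\langle u,vu\rangle.$$
The last term is imaginary and is $O(\|\operatorname{grad}u\|)$. Therefore
$$\operatorname{Re}\gamma\le-c\varepsilon\|\operatorname{grad}u\|^2+C\varepsilon^2\|\operatorname{grad}u\|\le C\varepsilon^3.$$
It also follows that the eigenvalues in any right half-plane lie in a bounded set, uniformly in $\theta$. The eigenvalue zero stays algebraically simple, because $\int(\rho+\theta\phi)\,d\mu\ne0$.

Locally in $\theta$, the nonzero eigenvalues in such a half-plane are among those of a holomorphic matrix family, given by a spectral projection [24]. The spectral abscissa of that family is subharmonic, by Vesentini's theorem applied to its exponential [25]. Hence
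$$U(\theta)=\min\{\Gamma(\varepsilon,\rho+\theta\phi),A\}+C\varepsilon^3$$
is continuous, nonnegative, and superharmonic.

Let $E$ be the compact set of $\theta\in[-\tau,\tau]$ at which the gap is at least $A$. Suppose that $|E|>16e\tau^2/R$, and consider
$$w(\theta)=\frac1{|E|}\int_E\log\frac R{2|\theta-x|}\,dx.$$
This function is continuous, harmonic off $E$, and nonpositive on $|\theta|=R$. It is everywhere at most $\log(eR/|E|)\le2\log(R/4\tau)$, and it is at least $\log(R/4\tau)$ on $[-\tau,\tau]$. The minimum principle gives $U\ge Aw/(2\log(R/4\tau))$. So $U\ge A/2$ on $[-\tau,\tau]$, which contradicts instability.

On any line in the direction $\phi$, the unstable parameters thus occupy a fraction at most $16e\tau/R$ of each interval of length $\tau$. Apply (2) with the single function $e_1=\tau\phi$ and integrate in $\zeta_1$. ∎

### 4.2. Pointwise estimates

By (3), the gap controls the integral of $q_t(x,x)$. Varying the time change localizes this information.

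**Proposition 9.** *Let $\varepsilon^B\le\vartheta\le1$. There is $C_1$ such that the following holds outside an event of probability at most $\varepsilon$. Suppose that $\rho\in\mathcal K$, and put*
$$\Gamma_*=\min\{\Gamma,\varepsilon^{-1/2}\},\qquad t_0=C_1|\log\varepsilon|/\Gamma_*.$$
*Then, for $t_0\le t\le\varepsilon^{-2}$,*
$$|q_t(x,x)-1|\le C\varepsilon\quad\text{for all }x,\tag{8}$$
$$D_t(x,y)\ge\tfrac12(t-t_0)-C\varepsilon\quad\text{if }d(x,y)\ge2\varepsilon.\tag{9}$$

*Proof.* Let $\{\psi_i\}$ be a partition of unity at scale $\varsigma=\varepsilon^{2m+4}$. Apply Lemma 8 to every $\phi=(\psi_i+\psi_j)/2$ and every dyadic $A\in[\varepsilon^2,\varepsilon^{-1/2}]$, with $\tau$ a large fixed power of $\varepsilon$. Outside an event of probability at most $\varepsilon$, all these $\phi$ satisfy
$$\rho+\theta\phi\in\mathcal K',\qquad\Gamma(\varepsilon,\rho+\theta\phi)\ge\Gamma_*/6\qquad(|\theta|\le\tau).$$
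Note that $\varepsilon^{1/2}\le t_0\le\varepsilon^{-2}/4$.

Let $\chi$ be a standard mollifier supported in $[-\varsigma,\varsigma]$, and put $T_1=\varepsilon^{-2m-3}$. For $T\in[t_0,T_1]$, consider
$$F(\theta)=\int\chi(\ell_\rho+\theta\ell_\phi-T)\,d\mathbb L,\qquad|\theta|\le\tau.$$
By (3) and (5), the oscillation of $F$ is at most $C\varepsilon^{C_1/12-m-1}$. Differentiating under the integral and using (3) and (5) again, we bound $|F'''|$ by a power of $1/\varepsilon$ that does not depend on $C_1$. For $0<a\le\tau$, Taylor's formula gives
$$|F'(0)|+|F''(0)|\le C\big(a^{-2}\operatorname{osc}F+a\sup|F'''|\big).$$
Choose first $a$, as a power of $\varepsilon$, and then $C_1$. In this way we make both derivatives smaller than any prescribed power of $\varepsilon$.

Let $a_i(T)$ be the average of $q_t(x,x)$ with weight $\chi(t-T)\psi_i(x)$. Let $d_{ij}(T)$ be the average of $D_t(x,y)$ with weight $\chi(t-T)\psi_i(x)\psi_j(y)$. We have
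$$F^{(k)}(0)=\Big(-\frac d{dT}\Big)^k\int\chi(\ell_\rho-T)\,\ell_\phi^k\,d\mathbb L.$$
By (6), (7), and polarization, we may therefore arrange that
$$|a_i'|+|d_{ij}''|\le\varepsilon/T_1\quad\text{on }[t_0,T_1].$$

By (3), $a_i(T_1)=1+O(\varepsilon)$. Hence $a_i=1+O(\varepsilon)$ on the whole interval.

For $d(x,y)\ge\varepsilon$, Lemma 1 gives $\int_0^\infty|q_u(x,y)-1|\,du\le C\varepsilon^{-m-1}$, and so $|D_t(x,y)-t|\le C\varepsilon^{-2m-1}$. Suppose that the supports of $\psi_i$ and $\psi_j$ are at least $\varepsilon$ apart. The mean value theorem then gives $d_{ij}'=1+O(\varepsilon)$ at some point of $[T_1/2,T_1]$, and hence on all of $[t_0,T_1]$. As $d_{ij}(t_0)\ge0$, we obtain $d_{ij}(t)\ge(t-t_0)/2$.

Finally, in the ranges concerned, $q_t(x,x)$ and $D_t(x,y)$ have first derivatives $O(\varepsilon^{-2m-3})$. They therefore differ from these averages by $O(\varepsilon)$. ∎

### 4.3. Proof of Theorem 4

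Assume (9). All spatial integrals in this proof are taken with respect to $\mu_\rho$. Let $f,\omega,\nu$ be as in (1). We show that $\nu\ge c/t_0$. Define
$$G(x,y)=\int_0^{4t_0}q_u(x,y)\,du,\qquad V(x,y)=\int_0^{4t_0}q_u(x,y)\,|f(y)-e^{i\omega u}f(x)|^2\,du.$$
By (1),
$$\iint V=\int_0^{4t_0}\big(2-2\operatorname{Re}\langle e^{i\omega u}f,P_uf\rangle\big)\,du\le16t_0^2\nu.\tag{10}$$

Let $S$ be the symmetric set of pairs with $d(x,y)\ge2\varepsilon$ and $G(x,y),G(y,x)\le40t_0$. By Markov's inequality, every section of $S$ has measure at least $3/4$. On $S$, (9) gives $D_t\ge t_0/3$ for $2t_0\le t\le4t_0$.

*Low frequencies.* Suppose first that $\omega=0$. On $S$,
$$G(x,y)G(y,x)\ge\int_{2t_0}^{4t_0}D_t(x,y)\,dt\ge\tfrac23t_0^2,$$
so $G\ge t_0/60$ there. Any two sections of $S$ meet in measure at least $1/2$. The triangle inequality and (10) give
$$2=\iint|f(x)-f(x')|^2\le8\iint_S|f(x)-f(y)|^2\le7680\,t_0\nu.$$
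Thus $\|L_{\varepsilon,\rho}f\|\ge2c_1/t_0$, with $c_1=1/7680$. Consequently, $\nu\ge c_1/t_0$ whenever $|\omega|t_0\le c_1$.

*High frequencies.* If $|\omega|t_0\ge c_1$, then $\int_{2t_0}^{4t_0}|1-e^{i\omega t}|^2\,dt\ge ct_0$. For all $u,u'$,
$$|1-e^{i\omega(u+u')}|^2|f(x)|^2\le2|f(y)-e^{i\omega u}f(x)|^2+2|f(x)-e^{i\omega u'}f(y)|^2.$$
Multiply by $q_u(x,y)q_{u'}(y,x)$ and integrate over $[0,4t_0]^2$. On $S$ we obtain
$$ct_0^2|f(x)|^2\le80t_0\big(V(x,y)+V(y,x)\big).$$
Integrating over $S$ and using (10) gives $\nu\ge c/t_0$.

Wei's theorem [10] states that if $L$ generates a contraction semigroup on a Hilbert space and $\|(L-i\omega)f\|\ge\Psi\|f\|$ for all real $\omega$ and all $f$ in its domain, then $\|e^{tL}\|\le e^{\pi/2-t\Psi}$. Applied on $L^2_0$, it gives $t_{\rm dis}\le Ct_0$. That is, $\Gamma_*t_{\rm dis}\le C|\log\varepsilon|$.

Applying (1) to a fixed nonconstant smooth function, with its mean removed, gives $t_{\rm dis}\ge c$. Hence $\Gamma_*<\varepsilon^{-1/2}$, and $\Gamma_*=\Gamma$. ∎

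## 5. The entropy bound

The argument is easiest to describe when $\bar\rho=1$. A gap of size $A$ makes the trace equal to one at time $T$, up to an error of about $e^{-AT}$. By (8), a substantial part of the trace comes from loops that are typical for $\mu$. We sort these loops into about $e^{hT}$ classes, each of sharply defined length. The random time change prevents cancellation below the square root $e^{-hT/2}$, which forces $A\le h/2$.

### 5.1. Reductions and choice of scales

Suppose first that $\mu\{v=0\}>0$. At a density point of the zero set, $v$ and its derivative vanish. A mean-zero combination $f$ of two bumps at scale $\varepsilon^{1/3}$ near that point satisfies $\|L_{\varepsilon,\rho}f\|\le C\varepsilon^{1/3}\|f\|$. Theorem 3 then follows from (1) and Theorem 4. From now on, we assume that $v\ne0$ almost everywhere.

Divide the range of $\bar\rho$ into finitely many short intervals. It then suffices to fix $A,\varrho>0$ with $2A>h/\varrho$, and to bound the probability that
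$$\rho\in\mathcal K,\qquad\bar\rho\ge\varrho,\qquad\Gamma(\varepsilon,\rho)\ge A.\tag{11}$$
Redefine $\delta>0$ by $2A=h/\varrho+2\delta$.

Choose $\Lambda\ge1$ such that $\Phi_t$ is $e^{\Lambda|t|}$-Lipschitz and
$$\big|\exp^{-1}_{\Phi_tx}\Phi_t\exp_xu-\Phi_{t*}u\big|\le e^{\Lambda|t|}|u|^2\qquad(|t|\ge1,\ |u|\le e^{-2\Lambda|t|}).\tag{12}$$
Choose $u_0\in(0,1]$ such that, for all $x$ and $|u|\le u_0$,
$$|v(\Phi_ux)|\ge\tfrac12|v(x)|,\qquad d(x,\Phi_ux)\ge\tfrac12|u|\,|v(x)|.\tag{13}$$
Both choices are possible by Grönwall's inequality.

Fix $K>C_1/A$ with $\delta K\ge3m+2r+8$. Define the loop length $T$, the cell size $\eta$, the block length $b$, and the time resolution $\sigma$ by
$$T=K|\log\varepsilon|,\qquad\eta=\varepsilon^{1/(100r)}=e^{-10\Lambda b},\qquad\sigma=\varepsilon^{1/4}.$$
The integer $n_0=\lceil2C_0T/b\rceil+3$, which will bound the number of blocks, does not depend on $\varepsilon$.

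Let $\mathcal E$ be the set of $\rho$ that satisfy (11) and also satisfy (8) for $|t-T|\le3$. By Proposition 9, it suffices to prove that $\mathbb P(\mathcal E)\le\varepsilon^c$.

### 5.2. Typical loops

Call a loop *tame* if $d(\xi_{s+u},\Phi_u\xi_s)\le\varepsilon^{1/3}$ for all $s$ and all $u\in[0,1]$. Let $\mathcal T$ be the shift-invariant set of tame loops with duration in $[T/(2C_0),2C_0T]$.

The other loops with such durations have negligible mass. Indeed, by the Burkholder–Davis–Gundy and Grönwall inequalities, $\sup_{u\le2}d(X_u,\Phi_uX_0)>\varepsilon^{2/5}$ has negligible probability. Under $\int\mathbb P^t_{x,x}\,d\mu$, the law of a segment of length two has density $O(\varepsilon^{-m})$ relative to the stationary process. A union bound over $O(T)$ segments proves the claim.

Put $\varepsilon_0=\varepsilon^{1/3}\eta^{-1/2}$, so that $\varepsilon_0\ll\eta$. For tame loops and $|u|\le3b$, iteration gives
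$$d(\xi_{s+u},\Phi_u\xi_s)\le\varepsilon_0,\qquad d(\xi_{s+u},\xi'_{s'+u})\le e^{\Lambda|u|}d(\xi_s,\xi'_{s'})+2\varepsilon_0.\tag{14}$$

For $0<\beta<1$, let $\mathcal R$ be the set of $x$ such that $|v(x)|\ge1/b$ and
$$d(x,y)\le e^{\beta b}d(\Phi_{-b}x,\Phi_{-b}y)+e^{-3\beta b}d(\Phi_bx,\Phi_by)\quad\text{whenever }d(x,y)\le e^{-3\Lambda b}.\tag{15}$$
This inequality is our substitute for hyperbolicity, and it allows zero Lyapunov exponents. The next lemma is proved in Appendix B.

**Lemma 10.** $\lim_{\beta\to0}\liminf_{b\to\infty}\mu(\mathcal R)=1$.

Fix $\beta\le1/(2n_0)$ so small that $2C_0(n_0+1)\mu(M\setminus\mathcal R)/\varrho\le\delta/(8A)$ for all large $b$.

Let $J(x)$ be the sum of $\log^+$ of the singular values of $\Phi_{b*}$ at $x$. Then $0\le J\le m\Lambda b$. Oseledets' theorem and Pesin's entropy formula [26] give
$$b^{-1}\int J\,d\mu\longrightarrow h.\tag{16}$$
By (12), the image $\Phi_bB(x,2\eta)$ can be covered by $Ce^{J(x)}$ balls of radius $\eta/2$.

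**Lemma 11.** *Let $\rho_1\in\mathcal E$. There are an integer $n\in[2,n_0]$, numbers $J_0,\dots,J_{n-1}$, and a set $\mathcal G\subset\mathcal T$ with*
$$\sum_iJ_i\le(2A-\delta)T+n_0,\qquad\mathbb M(\mathcal G)\ge T^{-n_0-2},$$
*having the following properties. The durations of the loops in $\mathcal G$ lie in an interval of length $u_0/4$. Each $\xi\in\mathcal G$ satisfies*
$$|\ell_{\rho_1}-T|\le1,\qquad(n-3)b\le\ell_1\le(n-1)b,$$
$$\xi_{ib}\in\mathcal R\quad(0\le i\le n),\qquad J(\xi_{ib})\le J_i\quad(0\le i<n).$$

*Proof.* By (5) and (8), the set $\{|\ell_{\rho_1}-T|\le1\}$ has $\mathbb L$-mass $(2+o(1))/T$. Let $\mathbb Q$ be the normalized restriction of $\mathbb L$ to it. By (6) and (8), for $\phi\ge0$,
$$\mathbb E_{\mathbb Q}\,\ell_\phi\le(1+o(1))\,\frac T\varrho\int\phi\,d\mu.$$

Put $n(\xi)=\lceil\ell_1/b\rceil+1$ and $\Sigma=\sum_{i<n(\xi)}J(\xi_{ib})$. By (4) and (16),
$$\mathbb E_{\mathbb Q}\Sigma=\mathbb E_{\mathbb Q}\frac{n\,\ell_J}{\ell_1}\le\frac{\mathbb E_{\mathbb Q}\,\ell_J}b+3m\Lambda b\le\Big(\frac h\varrho+\frac\delta2\Big)T.$$
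By Markov's inequality, $\Sigma\le(2A-\delta)T$ with probability at least $\delta/(4A)$.

In the same way, $\mathbb Q(\xi_{ib}\notin\mathcal R)\le2C_0\mu(M\setminus\mathcal R)/\varrho$. Discard these events for $0\le i\le n_0$, together with the loops that are not tame. The remaining loops with $\Sigma\le(2A-\delta)T$ have $\mathbb M$-mass at least $c$.

Sort them according to $n(\xi)$, the duration to accuracy $u_0/4$, and the integers $J_i=\lceil J(\xi_{ib})\rceil$. There are $O(T^{n_0+1})$ classes. Take $\mathcal G$ to be the heaviest. ∎

### 5.3. Labels determine lengths

Take a partition of unity at scale $\eta$, and retain only those functions $\phi_j$ on whose support $|v|\ge1/(4b)$. By (13), two visits of a tame loop to such a support that are at most $u_0$ apart in time are in fact at most $16b\eta$ apart. Therefore
$$\ell_{\phi_j}\le CTb\eta\quad\text{on }\mathcal T.\tag{17}$$

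Let $\{\psi_k\}$ be a partition of unity at scale $\varepsilon^{1/3}$. To each *label* $a=(k,j_1,\dots,j_n)$ we attach the weights
$$w_a=\psi_k(\xi_0)\prod_{i=1}^n\ell_{\phi_{j_i}},\qquad w_a^\circ=1_{\mathcal G}\,\psi_k(\xi_0)\prod_{i=1}^n\int_{ib}^{ib+u_0/4}\phi_{j_i}(\xi_s)\,ds.$$
For $\xi\in\mathcal G$, the retained $\phi_j$ sum to one along the arcs appearing in $w_a^\circ$, again by (13). Hence
$$0\le w_a^\circ\le w_a,\qquad\sum_aw_a\le\ell_1^n,\qquad\sum_aw_a^\circ=(u_0/4)^n1_{\mathcal G}.\tag{18}$$

**Lemma 12.** *(i) At most $\varepsilon^{-m}\eta^{-n}e^{(2A-\delta)T}$ labels have $w_a^\circ\not\equiv0$.*

*(ii) If $w_a^\circ(\xi)$ and $w_a^\circ(\xi')$ are both positive, then $|\ell_\rho(\xi)-\ell_\rho(\xi')|\le\sigma/4$ for every $\rho\in\mathcal K'$.*

*Proof.* (i) There are $O(\varepsilon^{-m/3})$ values of $k$, and each places $\xi_0$ in a ball of radius $\eta$. Suppose that a ball of radius $\eta$ contains $\xi_{ib}$ for some $\xi\in\mathcal G$. It then lies in $B(x,2\eta)$ for a point $x$ with $J(x)\le J_i$. By (14), all possible next positions $\xi_{(i+1)b}$ are covered by $Ce^{J_i}$ balls of radius $\eta$.

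Given the ball containing $\xi_{ib}$, the arc $\xi([ib,ib+u_0/4])$ stays within $C\eta$ of a fixed orbit segment. So $j_i$ has at most $C/\eta$ possible values. Multiplying these counts proves (i).

(ii) Put $d_i=d(\xi_{ib},\xi'_{ib})$, so that $d_0\le\varepsilon^{1/3}$. We first align the two loops in time. There are $s_i,s_i'\in[ib,ib+u_0/4]$ with $\xi_{s_i},\xi'_{s_i'}\in\operatorname{supp}\phi_{j_i}$. Set $s_0=s_0'=0$ and $\theta_i=s_i'-s_i$.

By (14), the point $\xi'_{s_{i+1}+\theta_i}$ is within $Ce^{\Lambda b}\eta$ of $\xi_{s_{i+1}}$, and hence of $\xi'_{s_{i+1}+\theta_{i+1}}$. At the latter point $|v|\ge1/(4b)$, and we know that $|\theta_{i+1}-\theta_i|\le u_0$. So (13) gives $|\theta_{i+1}-\theta_i|\le Cbe^{\Lambda b}\eta$. Summing over $i$, we obtain
$$d_i\le Cbe^{\Lambda b}\eta\le e^{-3\Lambda b}\qquad(0\le i\le n).$$

We may now apply (15) at $\xi_{ib}$. Together with (14), it shows that $y_i=e^{-2\beta bi}d_i$ satisfies
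$$y_i\le e^{-\beta b}(y_{i-1}+y_{i+1})+4\varepsilon_0\qquad(0<i<n).$$
Taking the maximum gives $\max_{i<n}y_i\le2e^{-\beta b}y_n+8\varepsilon_0$. Since $2\beta n\le1$,
$$d_i\le2e^{-\beta b}d_n+8e^b\varepsilon_0\qquad(i<n).\tag{19}$$

Finally, we use the fact that both loops close. Let $t,t'$ be their durations. For $i\in\{n-1,n\}$, the time $u=ib-t'$ lies in $[0,3b]$. By (14), the point $\xi'_{ib}=\xi'_u$ is within $3\varepsilon_0$ of $\xi_u=\xi_{ib+t-t'}$. It is therefore within $4\varepsilon_0$ of $\Phi_{t-t'}\xi_{ib}$. By (13),
$$d_{n-1}\ge\frac{|t-t'|}{2b}-4\varepsilon_0,\qquad d_n\le C|t-t'|+4\varepsilon_0.$$

Insert these bounds in (19). Since $be^{-\beta b}\to0$, we find that $|t-t'|$ and all the $d_i$ are at most $Cbe^b\varepsilon_0$. By (14), the loops are then within $\varepsilon^{1/3}/\eta$ of each other throughout $[0,nb]$. Their $\rho$-lengths thus differ by at most $CT\varepsilon^{1/3}/\eta\le\sigma/4$. ∎

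### 5.4. Proof of Theorem 3

Set
$$\alpha=\varepsilon^{1/n_0},\qquad\tau=\sigma\alpha\,\eta^{-1/2}T^{-2},\qquad\tau'=\varepsilon^{r+1},$$
and fix an integer $N\ge n_0(AK+m+1)$. Since
$$\tau^2\sum_j\|\phi_j\|_{H^r}^2+\tau'^2\sum_k\|\psi_k\|_{H^r}^2\le\varepsilon^{1/4}\le\vartheta^2,$$
(2) allows us to write
$$\rho=\rho_0+U,\qquad U=\tau\sum_j\zeta_j\phi_j+\tau'\sum_k\zeta_k'\psi_k.$$
Outside a negligible event, $\|U\|_{C^1}\le\varepsilon^{1/8}$. For each $\xi\in\mathcal T$, the variable $\ell_U(\xi)$ is a centered Gaussian, and by (17),
$$\operatorname{Var}\ell_U\le C\tau^2T^2b\eta+C\tau'^2T^2\le\sigma^2\alpha^2.\tag{20}$$

We claim that $\mathbb P(\mathcal E\mid\rho_0)\le\varepsilon^{1/N}$ for every $\rho_0$. This proves the theorem. Suppose that the claim fails for some $\rho_0$. From now on, probabilities and $L^2$ norms refer only to $(\zeta,\zeta')$.

There exists $\rho_1\in\mathcal E$ with $\|\rho_1-\rho_0\|_{C^1}\le\varepsilon^{1/8}$. In particular, $\rho_0\in\mathcal K'$. Use this $\rho_1$ to define $\mathcal G$ and the labels.

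**Step 1: the trace is small in mean square.** Fix a smooth function $0\le\chi\le1$, supported in $[-2,2]$ and equal to one on $[-3/2,3/2]$. For $|\omega|\le1/\sigma$, put
$$f_\omega(t)=\chi(t-T)e^{i\omega t},\qquad F_\omega=\int_{\mathcal T}f_\omega(\ell_{\rho_0}+\ell_U)\,d\mathbb L-\int f_\omega(t)\,\frac{dt}t.$$
This is a smooth function of $(\zeta,\zeta')$ with bounded derivatives. When $\rho\in\mathcal E$, formulas (3) and (5) give $|F_\omega|\le C\varepsilon^{-m}e^{-AT}$.

Expand the integrand to order $N$ in $\ell_U$. This gives a polynomial $\Pi_\omega$ of degree at most $N$ in $(\zeta,\zeta')$. We have $|f_\omega^{(N+1)}|\le C\sigma^{-N-1}$ and $\mathbb L(\mathcal T)\le C\varepsilon^{-m}$. So (20) gives
$$\|F_\omega-\Pi_\omega\|_2\le C\alpha^{N+1}\varepsilon^{-m}\le\varepsilon e^{-AT}.$$
By Chebyshev's inequality, $|\Pi_\omega|\le C\varepsilon^{-m}e^{-AT}$ with probability at least $\varepsilon^{1/N}/2$.

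The Carbery–Wright inequality [27] states that a nonzero polynomial $\Pi$ of degree at most $N$ in any number of Gaussian variables satisfies
$$\mathbb P\big(|\Pi|\le\theta\|\Pi\|_2\big)\le CN\theta^{1/N},$$
with an absolute constant $C$. It follows that
$$\|F_\omega\|_2\le C\varepsilon^{-m-1}e^{-AT}.\tag{21}$$

**Step 2: projection onto one Wiener chaos.** Gaussian integration by parts and Bessel's inequality for Hermite polynomials give
$$\sum_{i_0,\dots,i_n}\big|\mathbb E\,\partial_{i_0}\cdots\partial_{i_n}F_\omega\big|^2\le(n+1)!\,\|F_\omega\|_2^2,$$
where the indices run over all the Gaussian variables. Define positive measures $\nu_a$ on $\mathbb R$ by
$$\int f\,d\nu_a=\mathbb E\int_{\mathcal T}f(\ell_\rho)\,w_a\,d\mathbb M.$$
By (4), the derivative of $F_\omega$ in $\zeta_k',\zeta_{j_1},\dots,\zeta_{j_n}$ has expectation $\tau'\tau^n\int f_\omega^{(n+1)}\,d\nu_a$. Hence (21) yields
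$$\sum_a\Big|\int f_\omega^{(n+1)}\,d\nu_a\Big|^2\le C\tau^{-2n}\varepsilon^{-2m-2r-4}e^{-2AT}.\tag{22}$$

**Step 3: a lower bound by positivity.** Put
$$p_a=\nu_a([T-2,T+2]),\qquad p_a^\circ=\int w_a^\circ\,d\mathbb M.$$
By (6) and (8), $\mathbb M\{|\ell_{\rho_1}-T|\le3\}\le C$. Outside a negligible event, $\ell_\rho-\ell_{\rho_1}=o(1)$ uniformly on $\mathcal T$. So (18) and Lemma 11 give
$$\sum_ap_a\le CT^{n_0},\qquad\sum_ap_a^\circ\ge cT^{-n_0-2}.$$
Let $Q=T^{2n_0+3}$ and $\mathcal A=\{a:p_a^\circ>p_a/Q\}$. Then $\sum_{a\in\mathcal A}p_a^\circ\ge1/Q$. The Cauchy–Schwarz inequality and Lemma 12(i) give
$$\sum_{a\in\mathcal A}(p_a^\circ)^2\ge Q^{-2}\varepsilon^m\eta^ne^{-(2A-\delta)T}.\tag{23}$$

Fix $a\in\mathcal A$ and let $\tilde\nu_a=\chi(\cdot-T)\,\nu_a$. Lemma 12(ii), applied to $\rho_0$, and (20) show that $\tilde\nu_a$ gives mass at least $p_a^\circ/2$ to an interval of length $\sigma$. The Fejér kernel is nonnegative, so the other loops can only increase the following integral:
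$$\sigma\int_{-1/\sigma}^{1/\sigma}(1-\sigma|\omega|)\Big|\int f_\omega\,d\nu_a\Big|^2d\omega=\iint\operatorname{sinc}^2\Big(\frac{t-t'}{2\sigma}\Big)\,d\tilde\nu_a(t)\,d\tilde\nu_a(t')\ge\frac{(p_a^\circ)^2}5.$$
Here $\operatorname{sinc}x=\sin x/x$.

Let $\omega_0=1/(20Q^2\sigma)$. The frequencies $|\omega|\le\omega_0$ contribute at most $2\sigma\omega_0p_a^2\le(p_a^\circ)^2/10$. At the remaining frequencies,
$$\int f_\omega^{(n+1)}\,d\nu_a=(i\omega)^{n+1}\Big(\int f_\omega\,d\nu_a+O(p_a/\omega_0)\Big),$$
and $p_a/\omega_0\le20Q^3\sigma p_a^\circ=o(p_a^\circ)$. Therefore
$$\sigma\int_{-1/\sigma}^{1/\sigma}\Big|\int f_\omega^{(n+1)}\,d\nu_a\Big|^2d\omega\ge\frac{\omega_0^{2n}(p_a^\circ)^2}{20}.\tag{24}$$

**Step 4: comparison.** Sum (24) over $a\in\mathcal A$ and use (22) and (23). This gives
$$e^{\delta T}\le CQ^2\,(\omega_0^2\tau^2\eta)^{-n}\,\varepsilon^{-3m-2r-4}.$$
Now $\omega_0^2\tau^2\eta=\alpha^2/(400Q^4T^4)$ and $\alpha^{-2n}\le\varepsilon^{-2}$. All remaining factors are fixed powers of $|\log\varepsilon|$. Hence
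$$\varepsilon^{-\delta K}\le\varepsilon^{-3m-2r-7}$$
for small $\varepsilon$, which contradicts the choice of $K$. The threshold for $\varepsilon$ does not depend on $\rho_0$, so the claim and the theorem follow. ∎

## 6. Concluding remarks

For typical time changes, eigenvalues of the regularized generator near the imaginary axis are not evidence of Koopman point spectrum. They appear for every zero-entropy flow, including mixing ones. What their distance from the axis measures, up to a logarithm, is the inverse dissipation time.

The leading eigenfunction satisfies $\varepsilon\int|\operatorname{grad}u|^2\,d\mu=\Gamma\int\rho|u|^2\,d\mu$. By Theorem 3, its Dirichlet energy is at most $(h(\rho)/2+o(1))/\varepsilon$ when $\int\rho|u|^2\,d\mu=1$. This is a Batchelor-scale estimate with an explicit dynamical constant.

Three questions remain. First, we do not know whether the entropy bound holds for every flow without a time change. Its discrete-time analog fails for toral automorphisms. Second, our results do not locate the imaginary parts of the eigenvalues. In particular, Corollary 6 does not assert convergence to the given Koopman eigenvalue. Third, for Anosov flows the expected limit involves a pressure that is usually smaller than the entropy [15], and it would be useful to identify the corresponding quantity for general flows.

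## Appendix A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Away from $t=0$, $x=y$, the kernel solves $\rho\,\partial_tq=(v-\varepsilon\Delta)q$ in $(t,x)$. In $(t,y)$ it solves the same equation with $-v$. Rescale space and time by $\varepsilon$. Both equations become uniformly parabolic, with coefficients bounded in $C^1$. Since $q\ge0$ has integral at most one, the interior $L^1$–$L^\infty$ and Schauder estimates [28] give the stated bounds on $q$ and its derivatives.

The energy identity and Poincaré's inequality give $\|P_t\|_{L^2_0}\le e^{-c\varepsilon t}$, and hence $\Gamma\ge c\varepsilon$. Writing $P_t=P_\varepsilon P_{t-2\varepsilon}P_\varepsilon$ gives the first bound in (3).

Let $\gamma_j$ be the eigenvalues, counted with algebraic multiplicity. Lidskii's theorem gives $Z_\rho(t)=\sum_je^{t\gamma_j}$, and Weyl's inequality gives
$$\sum_j|e^{\varepsilon\gamma_j}|^2\le\|P_\varepsilon\|_{\rm HS}^2\le C\varepsilon^{-m}.$$
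Since zero is a simple eigenvalue, the second bound follows. ∎

*Proof of Lemma 2.* The process generated by $L_{\varepsilon,\rho}$ is $X$ run with the clock $A_s=\int_0^s\rho(X_u)\,du$. For continuous $f$ and $\phi$, a change of variables gives
$$\int f(t)P_t\phi(x)\,dt=\mathbb E_x\int_0^\infty f(A_s)\,\phi(X_s)\rho(X_s)\,ds.$$
Therefore, for almost every $y$,
$$\int_0^\infty\mathbb P^s_{x,y}[f(\ell_\rho)]\,ds=\frac1{\bar\rho}\int f(t)q_t(x,y)\,dt.\tag{25}$$

Only a compact range of $s>0$ contributes. Replacing $A_s$ by $A_{s-a}$ and letting $a\to0$ exhibits the left side as a uniform limit of continuous functions of $y$. So (25) holds for every $y$. It then extends to Borel $f$, as an identity of measures.

Setting $y=x$ and using (4) gives (6). Taking $\phi=\rho$ in (6), with $f(t)/t$ in place of $f$, gives (5). For (7), use (4) to place $\phi$ at the root, and cut the loop at the time where $\psi$ is evaluated. By the Markov property, the two pieces carry the product of the bridge measures from $x$ to $y$ and from $y$ to $x$. Apply (25) to each piece. ∎

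## Appendix B. Proof of Lemma 10

Let $x$ be an Oseledets regular point with $v(x)\ne0$ and with no Lyapunov exponent in $(0,4\beta]$. As $\beta\to0$, these points exhaust a set of full measure. It suffices to show that $x\in\mathcal R$ for all large $b$.

Split the tangent spaces along the orbit into $E^+$, with positive exponents, and $E^-$, with nonpositive exponents. The associated projections grow subexponentially along the orbit [26]. For $u=u^++u^-\in T_xM$ we thus have, uniformly in $u$,
$$|u^+|\le e^{-4\beta b+o(b)}|\Phi_{b*}u|,\qquad|u^-|\le e^{o(b)}|\Phi_{-b*}u|.$$
For large $b$, it follows that
$$2|u|\le e^{\beta b}|\Phi_{-b*}u|+e^{-3\beta b}|\Phi_{b*}u|.$$

Let $y=\exp_xu$ with $|u|\le e^{-3\Lambda b}$. By (12),
$$|\Phi_{\pm b*}u|\le d(\Phi_{\pm b}x,\Phi_{\pm b}y)+e^{-2\Lambda b}|u|.$$
The two error terms contribute at most $|u|$ in total, and (15) follows. ∎

## References

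[1] D. Giannakis, Data-driven spectral decomposition and forecasting of ergodic dynamical systems, Appl. Comput. Harmon. Anal. 47 (2019). arXiv:1507.02338.

[2] S. Das, D. Giannakis, Delay-coordinate maps and the spectra of Koopman operators, J. Stat. Phys. 175 (2019).

[3] C. Valva, D. Giannakis, Consistent spectral approximation of Koopman operators using resolvent compactification, arXiv:2309.00732.

[4] R. T. Pierrehumbert, Tracer microstructure in the large-eddy dominated regime, Chaos Solitons Fractals 4 (1994).

[5] C. J. Miles, C. R. Doering, Diffusion-limited mixing by incompressible flows, Nonlinearity 31 (2018).

[6] D. Stacy, Lyapunov exponents for passive scalars in white-in-time flows, arXiv:2609.26588.

[7] B. Franke, C.-R. Hwang, H.-M. Pai, S.-J. Sheu, The behavior of the spectral gap under growing drift, Trans. Amer. Math. Soc. 362 (2010).

[8] P. Constantin, A. Kiselev, L. Ryzhik, A. Zlatoš, Diffusion and mixing in fluid flow, Ann. of Math. 168 (2008).

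[9] M. Coti Zelati, M. G. Delgadino, T. M. Elgindi, On the relation between enhanced dissipation timescales and mixing rates, Comm. Pure Appl. Math. 73 (2020).

[10] D. Wei, Diffusion and mixing in fluid flow via the resolvent estimate, Sci. China Math. 64 (2021).

[11] A. Fannjiang, S. Nonnenmacher, L. Wołowski, Dissipation time and decay of correlations, Nonlinearity 17 (2004).

[12] J. C. Mehta, L. J. Schulman, Edge expansion and spectral gap of nonnegative matrices, Proc. ACM–SIAM SODA (2020).

[13] S. Dyatlov, M. Zworski, Stochastic stability of Pollicott–Ruelle resonances, Nonlinearity 28 (2015).

[14] L. Jin, M. Zworski, A local trace formula for Anosov flows, with appendices by F. Naud, Ann. Henri Poincaré 18 (2017).

[15] F. Faure, T. Weich, Global normal form and asymptotic spectral gap for open partially expanding maps, Comm. Math. Phys. 356 (2017).

[16] J. Moy, Spectral gap for Pollicott–Ruelle resonances on random coverings of Anosov surfaces, arXiv:2602.03726.

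[17] L. Gossart, Flat traces for a random partially expanding map, Nonlinearity 33 (2020).

[18] O. F. Bandtlow, F. Naud, Lower bounds for the Ruelle spectrum of analytic expanding circle maps, Ergodic Theory Dynam. Systems 39 (2019).

[19] J. Sjöstrand, Eigenvalue distribution for non-self-adjoint operators with small multiplicative random perturbations, Ann. Fac. Sci. Toulouse Math. 18 (2009).

[20] Y. Le Jan, Markov Paths, Loops and Fields, Lecture Notes in Math. 2026, Springer, 2011.

[21] D. Ruelle, An inequality for the entropy of differentiable maps, Bol. Soc. Brasil. Mat. 9 (1978).

[22] S. Dyatlov, F. Faure, C. Guillarmou, Power spectrum of the geodesic flow on hyperbolic manifolds, Anal. PDE 8 (2015).

[23] Z. Tao, M. Zworski, Optimal enhanced dissipation for contact Anosov flows, arXiv:2311.01000.

[24] T. Kato, Perturbation Theory for Linear Operators, 2nd ed., Springer, 1976.

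[25] T. Ransford, Potential Theory in the Complex Plane, Cambridge University Press, 1995.

[26] L. Barreira, Ya. Pesin, Nonuniform Hyperbolicity, Cambridge University Press, 2007.

[27] A. Carbery, J. Wright, Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$, Math. Res. Lett. 8 (2001).

[28] G. M. Lieberman, Second Order Parabolic Differential Equations, World Scientific, 1996.
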